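\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\title{Hierarchical quasi-posteriors: when can random effects\\ be added under second-order assumptions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-posteriors deliver Bayesian inference from a mean and a variance function alone, and in applications they are combined with random effects. We determine when this is legitimate for $J$ clusters of size $m$. For fixed $m$, the integrated quasi-score is unbiased under all laws with the stated two moments only in the normal linear mixed model, among all links, variance functions and location--scale families of random effects. When $m$ grows, the quasi-posterior is asymptotically normal with an explicit bias of order $m^{-2}$. Unless its coefficient vanishes, credible intervals are calibrated if and only if $m\gg J^{1/4}$. We then find the threshold for arbitrary losses. Suppose the response tails decay like $\exp(-|y|^\alpha)$, with $0<\alpha\le2$. If $m\ll(\log J)^{2/\alpha}$, there is a one-parameter random effects model in which no loss gives a posterior concentrating at the parametric rate. If $m\gg(\log J)^{2/\alpha}$, one randomized loss gives valid posteriors for all hierarchical priors, through a statistic asymptotically equivalent to the cluster mean.
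\end{abstract}

\section{Introduction}

Much of the appeal of Bayesian generalized linear models (\textsc{glm}s) comes from hierarchical modeling. Once a likelihood is available, site effects, spatial fields and latent classes can all be placed in the prior. It is natural to want the same freedom when only two moments of the response are specified. Consider $J$ clusters of $m$ responses each. Given latent means $\mu_1,\dots,\mu_J$, the responses are independent and
\begin{equation}\label{eq:second}
\E(Y_{ij}\mid\mu_j)=\mu_j,\qquad \mathrm{var}(Y_{ij}\mid\mu_j)=\psi V(\mu_j).
\end{equation}
A standard model for the latent means is
\begin{equation}\label{eq:latent}
g(\mu_j)=x_j^\top\beta+\sigma z_j,
\end{equation}
where $g$ is a link function and the $z_j$ are independent with density $f$.

Agnoletto, Rigon and Dunson (2023) base Bayesian inference on the quasi-likelihood of Wedderburn (1974). They show that the resulting quasi-posterior is a coherent update in the sense of Bissiri et al.\ (2016) and, using Miller (2021), that it has correct asymptotic coverage for a parameter of fixed dimension. Their ecological application goes beyond this theory: it has Gaussian effects for 171 sites and only 244 observations, and they describe the extension as straightforward. However, each $\mu_j$ is then informed by few responses. Whatever error the quasi-likelihood makes within a cluster is repeated $J$ times, while the posterior for $(\beta,\sigma)$ contracts at rate $J^{-1/2}$.

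The integral of a quasi-likelihood over random effects is the starting point of Breslow and Clayton (1993). Breslow and Lin (1995) study the bias caused by approximating such integrals, whereas here they are computed exactly. Jiang et al.\ (2022) give asymptotics for generalized linear mixed models when both $J$ and $m$ grow, and Jiang (1996) shows that Gaussian methods for linear mixed models tolerate non-normal data. On the Bayesian side, quasi-posteriors have been extended to tree ensembles (Linero, 2024) and variable selection (Hadj-Amar and Jewson, 2026), and Fairall and Glinnan (2026) combine group-level quasi-Bayesian criteria with hierarchical priors. To our knowledge, it has not been determined when \eqref{eq:second} alone justifies a hierarchical posterior, either for Wedderburn's loss or for any other.

In this paper we answer both questions. For clusters of fixed size, the quasi-likelihood can be integrated without bias in exactly one location--scale model, the normal linear one (Theorem~\ref{th:fixed}). For growing clusters, calibration generally requires $m\gg J^{1/4}$ (Theorem~\ref{th:growing}). Other losses can do exponentially better. Under tails of order $\exp(-|y|^\alpha)$, hierarchical inference that is valid for every prior becomes possible when $m\gg(\log J)^{2/\alpha}$ (Theorem~\ref{th:lik}), and below this size every loss fails (Theorem~\ref{th:critical}). For overdispersed counts, with $\alpha=1$, the critical cluster size is therefore $(\log J)^2$.

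\section{Hierarchical models under second-order assumptions}

\subsection{Background on integrated quasi-likelihood}

Let $\M$ be an open interval whose closure contains the responses. We take $V$ to be positive and smooth on $\M$, and $h=g^{-1}$ to be a smooth bijection from $\R$ to $\M$ with $h'>0$. A \emph{second-order law} is a measurable family $F(\cdot\mid\mu)$ of distributions with mean $\mu$ and variance $\psi V(\mu)$. The responses in cluster $j$ are independent draws from $F(\cdot\mid\mu_j)$. We give the quasi-posterior the true value of $\psi$, so that no difficulty below is due to estimating the dispersion.

For a fixed $\mu_*\in\M$, write
\[
Q(y,\mu)=\int_{\mu_*}^{\mu}\frac{y-u}{V(u)}\dd u=y\,\theta(\mu)-b(\mu).
\]
Thus $\mathrm{d}b/\mathrm{d}\theta=\mu$ and $\mathrm{d}^2b/\mathrm{d}\theta^2=V(\mu)$. A cluster with average response $y$ has quasi-likelihood $\exp\{\lambda Q(y,\mu)\}$, where $\lambda=m/\psi$. Its integrated quasi-likelihood is
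\[
L(y;\eta,\sigma)=\int e^{\lambda Q(y,h(t))}\,\frac1\sigma f\Big(\frac{t-\eta}{\sigma}\Big)\dd t .
\]

\subsection{Hierarchical quasi-posterior}

\begin{definition}
Given a prior $p(\gamma)$ for $\gamma=(\beta,\sigma)$, the hierarchical quasi-posterior is
\[
p_{\textsc q}(\gamma\mid y)\propto p(\gamma)\prod_{j=1}^J L(\bar y_j;x_j^\top\beta,\sigma).
\]
\end{definition}

Without random effects, the quasi-posterior targets the true parameter because the quasi-score has mean zero. The next theorem describes when this property survives integration.

\begin{theorem}\label{th:fixed}
Fix $m\ge1$. Let $f$ be a positive smooth density with $\int(1+|z|)|f'(z)|\dd z<\infty$, and suppose $\psi V(\mu)<(\mu-\inf\M)(\sup\M-\mu)$ on $\M$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $(\eta,\sigma)\in\R\times(0,\infty)$ and every second-order law on $\M$, the score $\nabla_{\eta,\sigma}\log L(\bar Y;\eta,\sigma)$ has mean zero when $g(\mu)=\eta+\sigma z$ and $z\sim f$.
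\item[(ii)] The function $V$ is constant, $g$ is affine and $f$ is Gaussian.
\end{enumerate}
\end{theorem}

The inequality on $\psi V$ only ensures that second-order laws on $\M$ exist. Heavy tails play no role: the laws in the proof agree with an arbitrary given law outside a compact set of means, and have finite support on that set.

A biased score makes the quasi-posterior inconsistent. Indeed, take the intercept-only model with a positive continuous prior, and suppose the score is locally dominated by an integrable function. If its mean is not zero, the expected value of $\log L$ is uniformly larger on some ball than on a small neighborhood of the truth. By the uniform law of large numbers, that neighborhood receives exponentially small mass as $J\to\infty$.

\section{Asymptotic properties}

We now let $m$ grow with $J$, and take $f$ to be the standard normal density. Let $\pi_\gamma(\mu)$ be the density of $\mu$ given $x$ under \eqref{eq:latent}, and let $S(\mu)=\nabla_\gamma\log\pi_\gamma(\mu)$ at the true value $\gamma_0$. Write $\kappa_3(\mu)$ for the third cumulant of $F(\cdot\mid\mu)$, and set
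\begin{equation}\label{eq:bias}
\mathcal I=\E(SS^\top),\qquad
\Delta=\frac16\,\E\Big[\big\{\kappa_3(\mu)-\psi^2V(\mu)V'(\mu)\big\}S'''(\mu)\Big].
\end{equation}
An exponential dispersion family has $\kappa_3=\psi^2VV'$. Hence $\Delta$ measures the skewness that the quasi-likelihood gets wrong.

\begin{theorem}\label{th:growing}
Let $\hat\gamma$ maximize the integrated quasi-likelihood over the support of the prior. Under the regularity conditions of Appendix~\ref{app:growing}, as $m,J\to\infty$ at any relative rate,
\[
\big\|p_{\textsc q}(\cdot\mid y)-\mathcal N(\hat\gamma,J^{-1}\mathcal I^{-1})\big\|_{\mathrm{TV}}\to0
\]
in probability. Moreover,
\[
\sqrt J(\hat\gamma-\gamma_0)=N_J+\frac{\sqrt J}{m^2}\big\{\mathcal I^{-1}\Delta+o_p(1)\big\},
\]
where $N_J$ converges in distribution to $\mathcal N(0,\mathcal I^{-1})$.
\end{theorem}

\subsection{Frequentist coverage}

Suppose that $d_k=(\mathcal I^{-1}\Delta)_k/\{(\mathcal I^{-1})_{kk}\}^{1/2}$ is not zero and that $\sqrt J/m^2\to c\in[0,\infty]$. By Theorem~\ref{th:growing}, the equal-tailed credible interval of level $\rho$ for $\gamma_k$ has limiting coverage
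\[
\Phi(z_\rho-cd_k)-\Phi(-z_\rho-cd_k),\qquad z_\rho=\Phi^{-1}\{(1+\rho)/2\}.
\]
This equals $\rho$ if and only if $J=o(m^4)$. It is zero when $J/m^4\to\infty$, although the quasi-posterior is then consistent and has the right variance.

\begin{example}[Overdispersed counts with random intercepts]\label{ex:counts}
Take $V(\mu)=\mu$ and $\log\mu_j\sim\mathcal N(\eta,\sigma^2)$, the intercept-only version of the model of Agnoletto et al.\ (2023). Let the responses be negative binomial with variance $\psi\mu$, where $\psi>1$. Then $\kappa_3=\psi(2\psi-1)\mu$, and the $\eta$ component of $S'''$ is $2/(\sigma^2\mu^3)$. The leading bias of the intercept is
\[
\frac{(\mathcal I^{-1}\Delta)_\eta}{m^2}=\frac{\psi(\psi-1)}{3m^2}\exp(2\sigma^2-2\eta)>0 .
\]
It is small for an abundant species, such as the one in their application, and grows quickly as the counts become sparse.
\end{example}

\section{Connection with genuine posteriors}

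One way to remove the bias is to replace each cluster by a statistic whose distribution is determined by the moments in \eqref{eq:second}. For responses in $[0,1]$, one can toss a coin with success probability $Y_{ij}$, as in Agrawal and Goyal (2012). This generally discards a fixed fraction of the information. For unbounded responses, truncated at a growing level, it discards almost all of it. We construct instead a statistic that is asymptotically equivalent to the cluster mean.

The construction allows unequal distributions within a cluster. Let $Y_1,\dots,Y_m$ be independent, with means $\mu_i$ and variances $v_i$, and suppose that for known $A>0$ and $\alpha\in(0,2]$,
\begin{equation}\label{eq:tail}
\E\exp(|Y_i/A|^\alpha)\le2 .
\end{equation}
For known vectors $a_i\in\R^r$ of norm at most one, put $Z=m^{-1/2}\sum_i a_iY_i$. The choice $a_i=1$ gives the scaled cluster mean. In a canonical-link \textsc{glm} with covariates varying within clusters, taking $a_i$ proportional to the covariates gives the only statistic on which the quasi-likelihood depends.

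Consider the probability density and its Fourier transform
\[
k(x)=\prod_{l=1}^r\frac{2(x_l-\sin x_l)}{\pi x_l^3},\qquad \hat k(\zeta)=\prod_{l=1}^r(1-|\zeta_l|)_+^2 .
\]
For $\varepsilon\in(0,1]$, let $w_i=a_iY_i/(\varepsilon A\sqrt m)$ and
\begin{equation}\label{eq:K}
K(x)=\frac1{(2\pi)^r}\int e^{-\ii\zeta^\top x}\,\hat k(\zeta)\prod_{i=1}^m\Big\{1+\ii\zeta^\top w_i-\tfrac12(\zeta^\top w_i)^2\Big\}\dd\zeta .
\end{equation}
By independence, $\bar K=\E K$ is obtained from \eqref{eq:K} by replacing $Y_i$ with $\mu_i$ and $Y_i^2$ with $\mu_i^2+v_i$. It involves no other feature of the response distributions. We prove that $K$ is a probability density whenever $\sum_i|w_i|^3\le c_0$, for a constant $c_0=c_0(r)>0$.

\begin{definition}\label{def:lik}
If $\sum_i|w_i|^3\le c_0$, draw $X$ from $K$ and set $T=\varepsilon AX$. Otherwise set $T=Z$. The \emph{second-order likelihood} of the cluster is
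\[
q(T\mid\mu,v)=(\varepsilon A)^{-r}\bar K\{T/(\varepsilon A)\}.
\]
\end{definition}

\begin{theorem}\label{th:lik}
There are constants $c,C>0$, depending only on $\alpha$ and $r$, with the following property. If \eqref{eq:tail} holds and $m\ge C\varepsilon^{-6}$, then $q(\cdot\mid\mu,v)$ is a positive probability density, and
\[
\big\|\mathrm{law}(T)-q(\cdot\mid\mu,v)\big\|_{\mathrm{TV}}\le\tau:=C\exp\{-c(\varepsilon^2m)^{\alpha/2}\},\qquad
\PP\big(|T-Z|>A\sqrt\varepsilon\big)\le C\sqrt\varepsilon+\tau .
\]
\end{theorem}

Formula \eqref{eq:K} combines the quadratic expansion of Lindeberg (1922) with the band-limited smoothing of Esseen (1945). Lou et al.\ (2024) also build a signed kernel and then sample from it, and Grama and Nussbaum (1998) map \textsc{glm}s to Gaussian experiments. In those two works the source family is known. Here one kernel serves all distributions satisfying \eqref{eq:tail}.

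Because the error $\tau$ is so small, it can be summed over clusters. This gives validity in the sense of Monahan and Boos (1992), with an explicit bound.

\begin{proposition}\label{prop:valid}
Let $\phi$ be a parameter, with any proper prior, that determines the means and variances of all $mJ$ responses. Given $\phi$, let the responses be independent and satisfy \eqref{eq:tail}. Assume $m\ge C\varepsilon^{-6}$, and let $\mathcal C$ be a credible set of probability $\rho$ under
\[
p(\phi\mid T_1,\dots,T_J)\propto p(\phi)\prod_{j=1}^Jq(T_j\mid\phi).
\]
When $\phi$ is drawn from the prior, $|\PP(\phi\in\mathcal C)-\rho|\le J\tau$. If $J\to\infty$ and $m/(\log J)^{2/\alpha}\to\infty$, one can choose $\varepsilon\to0$ so that $J\tau\to0$.
\end{proposition}

The parameter $\phi$ may include dependent random effects, an unknown mixing distribution, the dispersion and the variance function. Frequentist statements transfer as well: for each fixed $\phi$, the sampling distribution of the posterior is within $J\tau$ of that in a correctly specified model.

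\begin{example}[Overdispersed counts, continued]
In Example~\ref{ex:counts} the means are unbounded. However, with probability tending to one, all clusters satisfy \eqref{eq:tail} and $\mu_j\ge A^{-1}$, with $\alpha=1$ and $A=\exp(C\sqrt{\log J})$. Define $q$ as an arbitrary positive density for the remaining means, and take $\varepsilon=A^{-2}$. If $m\ge A^{13}=J^{o(1)}$, the prior-averaged coverage tends to $\rho$, and $T-Z$ is negligible relative to the conditional standard deviation of $Z$. If also $m=o(J^{1/4})$, the coverage of the quasi-posterior interval for $\eta$ tends to zero.
\end{example}

\subsection{The critical cluster size}

No loss can work for all hierarchical priors with substantially smaller clusters. To show this, let $\M$ be unbounded above. Suppose that some distribution $F_0$ with three atoms has mean $\mu_0$ and variance $\psi V(\mu_0)$, and satisfies \eqref{eq:tail} strictly. This holds once $A$ is large enough.

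Put $D=d/\sqrt m$ for a constant $d>0$. Let $G_\omega$ be the mixture giving weight $\omega$ to the uniform distribution on $I_+=[\mu_0,\mu_0+D)$, and weight $1-\omega$ to the uniform distribution on $I_-=[\mu_0-D,\mu_0)$. The $\mu_j$ are independent draws from $G_\omega$, and $\omega$ has a uniform prior. Thus the variation between clusters is of the same order as the noise in a cluster mean.

A \emph{loss} is any measurable function $\ell(y_{1j},\dots,y_{mj},\xi_j;\mu)$ with $0<\int_{I_-\cup I_+}e^{-\ell}\dd\mu<\infty$, where the $\xi_j$ are independent and identically distributed auxiliary variables. It may depend on $m$, $J$ and the model, and need not be additive within clusters. Its generalized posterior is
\begin{equation}\label{eq:gibbs}
p_\ell(\omega\mid y,\xi)\propto\prod_{j=1}^J\int e^{-\ell(y_{1j},\dots,y_{mj},\xi_j;\mu)}\,G_\omega(\mathrm d\mu).
\end{equation}
Call a sequence of losses \emph{root-$J$ consistent} if the posterior mass of $\{|\omega-\omega_0|>M_J/\sqrt J\}$ tends to zero in probability for every $M_J\to\infty$. This is required for both true values $\omega_0\in\{1/2,3/4\}$ and for every sequence of second-order laws satisfying \eqref{eq:tail} on $I_-\cup I_+$.

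\begin{theorem}\label{th:critical}
Let $d$ be sufficiently small and let $J\to\infty$.
\begin{enumerate}
\item[(i)] If $m/(\log J)^{2/\alpha}\to0$, no sequence of losses is root-$J$ consistent.
\item[(ii)] If $m/(\log J)^{2/\alpha}\to\infty$, the loss $-\log q$, with $a_i=1$ and $\varepsilon$ as in Proposition~\ref{prop:valid}, is root-$J$ consistent.
\end{enumerate}
\end{theorem}

The proof of (i) uses only distributions on the atoms of $F_0$ and the positive integers, so it also applies to count data. The grand mean estimates $\omega$ at rate $J^{-1/2}$ for every $m$. The obstruction therefore lies in the hierarchical construction \eqref{eq:gibbs} itself.

\section{Discussion}

Two moments are enough for a Bayesian \textsc{glm} of fixed dimension. With latent variables, the answer depends on how much data inform each of them. In standard mixed models the quasi-likelihood generally needs more than $J^{1/4}$ observations per cluster. The best loss that serves all hierarchical priors needs $(\log J)^{2/\alpha}$. For very small clusters, our results point toward either a full response model or a loss built from marginal moments.

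The constants in Theorem~\ref{th:lik} have not been optimized, and we have not studied the method numerically. Theorems~\ref{th:fixed} and~\ref{th:growing} concern cluster-level covariates, and slopes for covariates varying within clusters may have a different threshold. It also remains open whether the critical size can be attained without randomization.

\appendix
\section{Proofs}

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proof of Theorem \ref{th:fixed}}

Under (ii), $L$ is the normal density having the true marginal mean and variance of $\bar Y$, up to a factor free of $(\eta,\sigma)$. Its score is quadratic in $\bar Y$, so (i) follows.

Assume (i). Steps 1 and 2 are a clustered version of the argument of Gourieroux et al.\ (1984) for quadratic exponential families. For $y\in\M$ we have $Q(y,\mu)\le Q(y,y)$. Together with the condition on $f'$, this shows that $L$ and its gradient in $(\eta,\sigma)$ are jointly continuous. Fix $(\eta,\sigma)$ and let $s(y)$ be one component of the score. For a finitely supported distribution $F$ on $\M$, write $H(F)=\int s(\bar y)\dd F^{\otimes m}$.

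\emph{Step 1: $H$ depends only on two moments.} Fix $\mu_0\in\M$. Let $\mathcal F$ be the set of finitely supported distributions on $\M$ with at least three atoms, mean $\mu_0$ and variance $\psi V(\mu_0)$. The inequality on $\psi V$ gives a two-point law with mean $\mu_0$ and larger variance. Mixing it with a point mass at $\mu_0$ shows that $\mathcal F$ is not empty.

A Vandermonde matrix is invertible, so small changes in total mass and the first two moments can be produced by small changes in three weights. This has two consequences. First, any finite subset of $\M$ lies in the support of some member of $\mathcal F$. Second, each $F\in\mathcal F$ extends to a continuous family $F_\mu$ on the same support, with mean $\mu$ and variance $\psi V(\mu)$, for $\mu$ near $\mu_0$.

Suppose $H(F)>H(F')$ for some $F,F'\in\mathcal F$. Then $H(F_\mu)>H(F'_\mu)$ on an interval. Complete the two families in the same way outside that interval. The latent mean has a positive density, so the two resulting second-order laws give different expected scores. This contradicts (i). Hence $H$ is constant on $\mathcal F$.

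\emph{Step 2: $s$ is quadratic.} Let $\nu$ be a finitely supported signed measure on $\M$ that annihilates $1,y,y^2$. Choose $F\in\mathcal F$ whose support contains that of $\nu$. The polynomial $u\mapsto H(F+u\nu)$ is constant near zero, so its coefficient $\int s(\bar y)\dd\nu^{\otimes m}$ vanishes.

Take $\nu=\delta_{y+3e}-3\delta_{y+2e}+3\delta_{y+e}-\delta_y$. Then the difference of order $3m$ of $s$, at $y$ and with step $e/m$, is zero whenever $[y,y+3e]\subset\M$. Since $s$ is continuous, it is a polynomial. Suppose its degree is $n\ge3$, with leading coefficient $s_n$, and let $\nu$ be a difference of order $n$. Moments below order $n$ are unaffected by $\nu$, so
\[
H(F+u\nu)-H(F)=u\,s_n\,m^{1-n}\int y^n\dd\nu\ne0
\]
for small $u\neq0$. This is a contradiction, and $s$ has degree at most two.

\emph{Step 3: a Gaussian Laplace transform.} By Step 2, the third differences of $\log L$ in $y$ do not depend on $(\eta,\sigma)$. As $\sigma\to0$, dominated convergence gives $\log L\to\lambda Q(y,h(\eta))$, which is affine in $y$. Hence these differences vanish, and $\log L$ is quadratic in $y$.

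Put $\vartheta(t)=\theta(h(t))$. As a function of $\lambda y$, $L$ is the Laplace transform of the image under $\vartheta$ of the measure $e^{-\lambda b(h(t))}\sigma^{-1}f\{(t-\eta)/\sigma\}\dd t$. This image has a density, so $\log L$ is strictly convex. A Laplace transform on an open interval determines the measure, which is therefore a multiple of a nondegenerate Gaussian. Comparing densities,
\begin{equation}\label{eq:span}
\log f\Big(\frac{t-\eta}\sigma\Big)-\lambda b(h(t))-\log\vartheta'(t)\in\mathrm{span}\{1,\vartheta(t),\vartheta(t)^2\}
\quad\text{for all }(\eta,\sigma).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:span}, the functions $t\mapsto\log f\{(t-\eta)/\sigma\}$ span a space of dimension at most four. It is invariant under translations and positive dilations, hence under $\partial=\mathrm d/\mathrm dt$ and $t\partial$. Since $\partial=\partial(t\partial)-(t\partial)\partial$, every positive power of $\partial$ has trace zero on this space. So $\partial$ is nilpotent there, and $\log f$ is a polynomial of degree at most three. Integrability makes $f$ Gaussian.

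Subtracting \eqref{eq:span} at different parameter values now gives $\mathrm{span}\{1,t,t^2\}=\mathrm{span}\{1,\vartheta,\vartheta^2\}$, so $\vartheta$ is affine. Then \eqref{eq:span} shows that $b$ is quadratic in $\theta$. Therefore $V$ is constant and $\mu$ is affine in $t$. \qed

\subsection{Proof of Theorem \ref{th:growing} and regularity conditions}\label{app:growing}

Call a function of $t=g(\mu)$ \emph{tame} if it is bounded by $Ce^{C|t|}$. Let $d(y,\mu)=\sup_uQ(y,u)-Q(y,\mu)$, which is nonnegative and convex in $y$. We assume the following.
\begin{enumerate}
\item[(a)] The $x_j$ are independent, identically distributed, bounded and independent of the $z_j$, and $\E(xx^\top)$ is positive definite.
\item[(b)] The prior has a continuous positive density on a compact convex set $\Gamma\subset\R^p\times(0,\infty)$ with $\gamma_0$ in its interior.
\item[(c)] The functions $h$ and $\vartheta=\theta\circ h$, all their derivatives, $1/h'$ and $1/\vartheta'$ are tame.
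\item[(d)] The second-order law is fixed, and each conditional moment of $|Y|$ and of $d(Y,\mu)$ is tame.
\end{enumerate}
Conditions (c) and (d) hold in Example~\ref{ex:counts}. They also hold for proportions with logit link and $V(\mu)=\mu(1-\mu)$.

In Steps 1 to 3 we consider one cluster, and all bounds are uniform in $x$. Write $O^*(m^{-a})$ for $O(m^{-a+o(1)})$. Let $R=C_0\sqrt{\log m}$, with $C_0$ large. Tame functions are $O^*(1)$ on $|t|\le R+2$. Let $\langle\cdot\rangle$ denote expectation over $t'$ under the density proportional to $e^{-\lambda d(y,h(t'))}\varphi_\gamma(t')$, where $\varphi_\gamma$ is the $\mathcal N(x^\top\beta,\sigma^2)$ density. The gradient and Hessian of $\log L$ in $\gamma$ are built from such expectations of polynomials of degree at most four.

\emph{Step 1: truncation.} Let $\mathcal G=\{|t|\le R,\ |\bar Y-\mu|\le m^{-1/3}\}$. Gaussian tails and Rosenthal's inequality make $\PP(\mathcal G^c)$ smaller than any prescribed power of $1/m$ when $C_0$ is large enough.

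Since $d\ge0$, Jensen's inequality for the normalizing constant gives, for small $c$,
\[
\log\langle e^{ct'^2}\rangle\le C+\lambda\int d(y,h(t'))\varphi_\gamma(t')\dd t'.
\]
The function $(1+\log u)^2$ is concave on $[1,\infty)$, so $\langle(1+ct'^2)^2\rangle\le(1+\log\langle e^{ct'^2}\rangle)^2$. Also,
\[
d(\bar Y,h(t'))\le\frac1m\sum_id(Y_i,\mu)+Q(\bar Y,\mu)-Q(\bar Y,h(t')).
\]
By (c) and (d), it follows that $\E\sup_\gamma\langle t'^4\rangle^2=O(m^4)$ at $y=\bar Y$. By the Cauchy--Schwarz inequality, $\mathcal G^c$ contributes $O(m^{-3})$ to each expectation below.

\emph{Step 2: Laplace expansion.} Let $|g(y)|\le R+1$, and let $w(u)=P(g(u))\pi_\gamma(u)$ for a polynomial $P$. Outside the window $|u-y|\le m^{-1/3}$, unimodality of $Q(y,\cdot)$ gives $\lambda d(y,u)\ge m^{1/3-o(1)}$. Since $\pi_\gamma(y)\ge m^{-C}$, this region and the boundary terms of the window are negligible to every polynomial order. Inside the window, each derivative of $w$ is $\pi_\gamma(y)O^*(1)$.

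Let $[w]$ be the average of $w$ over the window with weight $e^{-\lambda d(y,u)}$. We have $\lambda(u-y)e^{-\lambda d}=-V(u)\partial_ue^{-\lambda d}$. Integration by parts gives, up to negligible terms,
\[
[w]=w(y)+\lambda^{-1}[\mathcal Rw],\qquad \mathcal Rw(u)=\partial_u\Big\{V(u)\frac{w(u)-w(y)}{u-y}\Big\}.
\]
Three iterations yield $[w]=w(y)+\lambda^{-1}\mathcal Rw(y)+\lambda^{-2}\mathcal R^2w(y)+\pi_\gamma(y)O^*(m^{-3})$. At the point $y$,
\begin{align*}
\mathcal Rw&=V'w'+\tfrac12Vw'',\\
\mathcal R^2w&=(V'V''+\tfrac12VV''')w'+(V'^2+\tfrac34VV'')w''+\tfrac56VV'w'''+\tfrac18V^2w''''.
\end{align*}
Define an operator and its formal adjoint by
\begin{align*}
\mathcal Aw&=w+\frac{Vw''}{2\lambda}+\frac1{\lambda^2}\Big(\frac{VV'w'''}6+\frac{V^2w''''}8\Big),\\
\mathcal A^*w&=w+\frac{(Vw)''}{2\lambda}+\frac1{\lambda^2}\Big\{-\frac{(VV'w)'''}6+\frac{(V^2w)''''}8\Big\}.
\end{align*}
Expanding by Leibniz's rule and comparing the coefficients of $\lambda^{-1}$ and $\lambda^{-2}$ gives
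\[
\mathcal A^*w(y)=\mathcal A^*1(y)\,[w]+\pi_\gamma(y)O^*(m^{-3}).
\]
The factor $\mathcal A^*1$ cancels in ratios. With $\pi=\pi_{\gamma_0}$, the score $s(y)$ at $\gamma_0$ therefore satisfies
\[
s(y)=\tilde s(y)+O^*(m^{-3}),\qquad \tilde s=\frac{\mathcal A^*(S\pi)}{\mathcal A^*\pi}.
\]
Each derivative of $\tilde s$ equals the corresponding derivative of $S$ up to $O^*(m^{-1})$. The same expansion shows that, on $\mathcal G$ and uniformly in $\gamma$,
\begin{equation}\label{eq:first}
\langle P(t')\rangle=P(t)+O^*(m^{-1/3}).
\end{equation}

\emph{Step 3: the bias.} Given $\mu$ with $|g(\mu)|\le R$, the central moments of $\bar Y$ of orders two, three and four are $\psi V/m$, $\kappa_3/m^2$ and $3\psi^2V^2/m^2+O^*(m^{-3})$. The absolute fifth central moment is $O^*(m^{-5/2})$. Taylor's formula gives
\[
\E\{s(\bar Y)1_{\mathcal G}\mid\mu\}=\mathcal A\tilde s(\mu)+\frac{\kappa_3-\psi^2VV'}{6m^2}S'''(\mu)+O^*(m^{-5/2}).
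\]
Integrate against $\pi$ over $|g(\mu)|\le R$. For large $C_0$, the boundary terms in an integration by parts are $O(m^{-3})$. Up to errors of this order,
\[
\int\pi\,\mathcal A\tilde s=\int\tilde s\,\mathcal A^*\pi=\int\mathcal A^*(S\pi)=\int S\pi=0 .
\]
Averaging over $x$, we obtain $\E s(\bar Y)=m^{-2}\Delta+o(m^{-2})$, with $\Delta$ as in \eqref{eq:bias}.

\emph{Step 4: the posterior.} Put $E_j(\gamma)=\log L(\bar Y_j;x_j^\top\beta,\sigma)-\log\varphi_\gamma(t_j)$. By \eqref{eq:first} and Step 1,
\[
\E\sup_\Gamma\big(|\nabla E_j|^2+\|\nabla^2E_j\|\big)\to0 .
\]
Let $l(\gamma)$ be the log integrated quasi-likelihood of all clusters. Then $J^{-1}\{l(\gamma)-l(\gamma_0)\}$ and its first two derivatives converge, uniformly in probability, to the same limits as in the normal linear model with the $t_j$ observed. The limit has a unique maximum at $\gamma_0$, with Hessian $-\mathcal I$.

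Thus $\hat\gamma\to\gamma_0$ in probability, and $l(\gamma)-l(\hat\gamma)\le-cJ|\gamma-\hat\gamma|^2$ on $\Gamma$ with probability tending to one. A Taylor expansion at $\hat\gamma$ and dominated convergence give the normal approximation. Finally, Step 3 and Chebyshev's inequality give
\[
J^{-1/2}\nabla l(\gamma_0)=J^{-1/2}\sum_jS(\mu_j)+\frac{\sqrt J}{m^2}\{\Delta+o(1)\}+o_p(1).
\]
Since $\sqrt J(\hat\gamma-\gamma_0)=\{\mathcal I^{-1}+o_p(1)\}J^{-1/2}\nabla l(\gamma_0)$, the central limit theorem completes the proof. \qed

\subsection{Proof of Theorem \ref{th:lik}}

\emph{Step 1: positivity.} The entire function $G(u)=(1+\ii u-u^2/2)e^{-\ii u}-1$ is $O(u^3)$ at zero. Fix a smooth, even, compactly supported $\chi$ equal to one on $[-1,1]^r$. Let $\rho_w$ be the inverse Fourier transform of $\chi(\zeta)G(\zeta^\top w)$. Comparing Fourier transforms,
\begin{equation}\label{eq:conv}
K\Big(\cdot+\sum_iw_i\Big)=k*(\delta_0+\rho_{w_1})*\cdots*(\delta_0+\rho_{w_m}).
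\end{equation}
For $|w|\le1$, every derivative in $\zeta$ of $\chi(\zeta)G(\zeta^\top w)$ is $O(|w|^3)$. Hence
\begin{equation}\label{eq:weight}
\int(1+|x|)^{2r}|\rho_w(x)|\dd x\le C|w|^3 .
\end{equation}
For $|w|>1$, $\rho_w$ is a combination of translates of finitely many fixed Schwartz functions, with coefficients $O(|w|^2)$. So $\|\rho_w\|_1\le C|w|^3$ for all $w$, and
\begin{equation}\label{eq:L1}
\|K\|_1\le\prod_i(1+C|w_i|^3).
\end{equation}
The function $K$ is real and integrates to one, because its Fourier transform is Hermitian and equals one at zero.

The density $k$ lies between two positive multiples of $\prod_l(1+x_l^2)^{-1}$. Therefore $k(x-u)\le C(1+|u|)^{2r}k(x)$. The weighted norm in \eqref{eq:weight} is submultiplicative under convolution. Let $\mathcal E=\{\sum_i|w_i|^3\le c_0\}$, with $c_0\le1$ small. On $\mathcal E$, identity \eqref{eq:conv} gives
\begin{equation}\label{eq:ratio}
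\Big|K\Big(x+\sum_iw_i\Big)-k(x)\Big|\le Ck(x)\Big\{\prod_i(1+C|w_i|^3)-1\Big\}\le\tfrac12k(x).
\end{equation}
So $K$ is a positive density on $\mathcal E$.

The function $\bar K$ is unchanged if each $Y_i$ is replaced by a variable equal to $\mu_i\pm\sqrt{v_i}$ with equal probabilities. These variables are bounded by $CA$, so for them $\sum_i|w_i|^3\le C\varepsilon^{-3}m^{-1/2}\le c_0$ surely. Thus $\bar K$ is a mixture of positive densities.

\emph{Step 2: the exceptional event.} Put $U_i=|Y_i/A|^3$, $a=\alpha/3$ and $u=c_0\varepsilon^3m^{3/2}/2$. Then $\mathcal E^c\subset\{\sum_iU_i>2u\}$ and $\E e^{U_i^a}\le2$. The condition on $m$ makes $u/m$ as large as we wish. First,
\[
\PP(\max_iU_i>u)\le2me^{-u^a}\le Ce^{-u^a/2}.
\]
Next let $s=u^{a-1}/2$. If $U_i\le u$, then $sU_i\le U_i^a/2$, and so
\[
\E\big(e^{sU_i}1_{U_i\le u}\big)\le1+s\,\E\big(U_ie^{U_i^a/2}\big)\le1+Cs .
\]
Markov's inequality bounds $\PP(\sum_iU_i>2u,\ \max_iU_i\le u)$ by $e^{-2su+Csm}\le e^{-u^a/2}$. Hence $\PP(\mathcal E^c)\le C\exp\{-c(\varepsilon^2m)^{\alpha/2}\}$.

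\emph{Step 3: conclusion.} On $\mathcal E$, the conditional density of $T/(\varepsilon A)$ is $K$. Its law therefore differs from $\bar K=\E K$ in total variation by at most $\E\{(1+\|K\|_1)1_{\mathcal E^c}\}$. By \eqref{eq:L1} and independence,
\[
\E\|K\|_1^2\le\exp\Big\{C\sum_i\E(|w_i|^3+|w_i|^6)\Big\}\le C .
\]
The Cauchy--Schwarz inequality gives the first bound. By \eqref{eq:ratio}, on $\mathcal E$ the conditional density of $(T-Z)/(\varepsilon A)$ is at most $3k/2$. The second bound follows because $k$ gives mass $O(\sqrt\varepsilon)$ to $\{|x|>\varepsilon^{-1/2}\}$. \qed

\subsection{Proof of Proposition \ref{prop:valid}}

Given $\phi$, the $T_j$ are independent. By Theorem~\ref{th:lik}, the joint law of $(\phi,T_1,\dots,T_J)$ is within $J\tau$ of $p(\phi)\prod_jq(T_j\mid\phi)$. Under the latter law, $\phi\in\mathcal C$ with probability exactly $\rho$. For the last claim, take $\varepsilon=\max\{m^{-1/7},(\log J)^{1/(2\alpha)}m^{-1/4}\}$. Then $\varepsilon\to0$, $m\varepsilon^6\to\infty$ and $(\varepsilon^2m)^{\alpha/2}/\log J\to\infty$. \qed

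\subsection{Proof of Theorem \ref{th:critical}}

For one cluster, put $L_\pm=\int_{I_\pm}e^{-\ell}\dd\mu$ and $U=(L_+-L_-)/(L_++L_-)\in[-1,1]$. Up to a constant, the log posterior density is $l(\omega)=\sum_j\log\{1+(2\omega-1)U_j\}$. The score of one cluster satisfies
\[
s_\omega=\frac{2U}{1+(2\omega-1)U},\qquad \partial_\omega s_\omega=-s_\omega^2 .
\]
We have $|s_\omega|\ge|U|$ for all $\omega$, and $|s_\omega|\le8|U|$ for $\omega\in[1/8,7/8]$. Write $\E_\omega$ for expectation when the true weight is $\omega$. To prove (i), suppose that some sequence of losses is root-$J$ consistent.

\emph{Step 1: the score is nearly unbiased.} We claim that, for large $J$ and all admissible second-order laws,
\begin{equation}\label{eq:small}
|\E_{\omega_0}s_{\omega_0}|\le J^{-1/4},\qquad\omega_0\in\{1/2,3/4\}.
\end{equation}
Otherwise, along a subsequence of laws, Chebyshev's inequality gives $|l'(\omega_0)|\ge J^{3/4}/2$ with probability tending to one. Since $|l''|\le64J$ on $[1/8,7/8]$, the posterior density is then monotone within distance $J^{-1/4}/256$ of $\omega_0$. The interval $|\omega-\omega_0|\le J^{-1/3}$ has no more mass than an adjacent interval of the same length. Its mass is thus at most $1/2$, a contradiction.

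\emph{Step 2: two nearby families.} Following the idea of Bahadur and Savage (1956), we move the mean with rare large values. Here the variance constraint must also be preserved. Set
\[
B=\Big\lfloor\frac A2\Big(\frac{\log J}{16}\Big)^{1/\alpha}\Big\rfloor,\qquad M=\lceil J^{1/8}\rceil,\qquad e=\frac DM .
\]
For $|\mu-\mu_0|\le2D$, let $F_\mu$ put mass $J^{-1/8}$ at each of $B$ and $2B$. Choose its weights on the three atoms of $F_0$ so that it has total mass one, mean $\mu$ and second moment $m_2(\mu)=\mu^2+\psi V(\mu)$. Since $B^2J^{-1/8}\to0$, these weights are close to those of $F_0$ for small $d$ and large $J$.

Let $y_0$ be an atom of $F_0$. For $\mu\in I_-\cup I_+$, define
\[
F'_\mu=F_{\mu-e}+p_1(\delta_B-\delta_{y_0})+p_2(\delta_{2B}-\delta_{y_0}),
\]
where
\[
p_1(B-y_0)+p_2(2B-y_0)=e,\qquad p_1(B^2-y_0^2)+p_2(4B^2-y_0^2)=m_2(\mu)-m_2(\mu-e).
\]
The determinant is $B(B-y_0)(2B-y_0)$ and both right-hand sides are $O(e)$. Hence $|p_1|+|p_2|\le Ce/B=o(J^{-1/8})$. It follows that $F'_\mu$ is a probability distribution with mean $\mu$ and variance $\psi V(\mu)$, and
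\begin{equation}\label{eq:near}
\|F'_\mu-F_{\mu-e}\|_{\mathrm{TV}}\le Ce/B .
\end{equation}
The two large atoms contribute $O(J^{-1/16})$ to the expectation in \eqref{eq:tail}. Both families therefore satisfy that condition.

\emph{Step 3: the loss carries no information.} Let $a(\mu)$ and $\tilde a(\mu)$ be the expectations of $s_{3/4}$ for a cluster drawn from $F_\mu$ and from $F'_\mu$. At each $\mu$, select the distribution giving the larger expectation. This defines an admissible second-order law, as does selecting the smaller. The density of $G_{3/4}$ is at least $1/(4D)$ on its support, so \eqref{eq:small} gives
\[
\int_{I_-\cup I_+}|a(\mu)-\tilde a(\mu)|\dd\mu\le8DJ^{-1/4}.
\]
By \eqref{eq:near}, $|\tilde a(\mu)-a(\mu-e)|\le Cme/B$. Summing over $M$ shifts of length $e$,
\[
\frac1D\int_{I_+}|a(\mu)-a(\mu-D)|\dd\mu\le CM\Big(J^{-1/4}+\frac{me}B\Big)\le C\Big(J^{-1/8}+\frac{\sqrt m}B\Big)\to0 .
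\]
Thus, under the second-order law $F_\mu$, we have $\E_{1/2}s_{3/4}=\E_{3/4}s_{3/4}+o(1)=o(1)$. Also $\E_{1/2}s_{1/2}=o(1)$, by \eqref{eq:small}. Since
\[
s_{1/2}-s_{3/4}=\frac{U^2}{1+U/2}\ge\frac23U^2,
\]
we conclude that $\E_{1/2}U^2\to0$.

\emph{Step 4: contradiction.} Choose $M_J\to\infty$ with $M_J=o(\sqrt J)$ and $M_J^2\,\E_{1/2}U^2\to0$. Near $1/2$ we have $|l''|\le64\sum_jU_j^2$. So $l$ is affine, up to a uniform $o_p(1)$ error, on $|\omega-1/2|\le3M_J/\sqrt J$. The central third of this interval then has posterior mass at most $1/2+o_p(1)$. This contradicts root-$J$ consistency and proves (i).

For (ii), since $J\tau\to0$, we may assume that the $T_j$ are drawn from $q$. The model is then correctly specified, so $\E_{\omega_0}s_{\omega_0}=0$ and $l'(\omega_0)=O_p(\sqrt J)$. By Theorem~\ref{th:lik} and the central limit theorem, $T-\sqrt m\mu_0$ converges in distribution in each of the two classes. The limits are the convolutions of $\mathcal N(0,\psi V(\mu_0))$ with the uniform distributions on $[-d,0]$ and $[0,d]$, and they are distinct.

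The total variation distance between the two class-conditional laws equals $\E_{1/2}|U|$, which is therefore bounded away from zero. So is $\E_{3/4}|U|\ge\E_{1/2}|U|/2$. Hence $l''\le-\sum_jU_j^2\le-cJ$ on $(0,1)$ with probability tending to one. On this event the posterior is strongly log-concave with curvature at least $cJ$, and its mode is within $|l'(\omega_0)|/(cJ)=O_p(J^{-1/2})$ of $\omega_0$. This gives root-$J$ consistency. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agnoletto, D., Rigon, T. and Dunson, D. B. (2023). Bayesian inference for generalized linear models via quasi-posteriors. arXiv:2311.00820.
\item Agrawal, S. and Goyal, N. (2012). Analysis of Thompson sampling for the multi-armed bandit problem. \emph{Proceedings of the 25th Conference on Learning Theory}.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
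\item Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. \emph{J. R. Statist. Soc. B} 78, 1103--1130.
\item Breslow, N. E. and Clayton, D. G. (1993). Approximate inference in generalized linear mixed models. \emph{J. Amer. Statist. Assoc.} 88, 9--25.
\item Breslow, N. E. and Lin, X. (1995). Bias correction in generalised linear mixed models with a single component of dispersion. \emph{Biometrika} 82, 81--91.
\item Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Math.} 77, 1--125.
\item Fairall, D. and Glinnan, T. (2026). Quasi-Bayesian hierarchical models. arXiv:2606.31930.
\item Gourieroux, C., Monfort, A. and Trognon, A. (1984). Pseudo maximum likelihood methods: theory. \emph{Econometrica} 52, 681--700.
\item Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. \emph{Probab. Theory Related Fields} 111, 167--214.
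\item Hadj-Amar, B. and Jewson, J. (2026). Bayesian variable selection with the quasi-posterior. arXiv:2601.12767.
\item Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. \emph{Ann. Statist.} 24, 255--286.
\item Jiang, J., Wand, M. P. and Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. \emph{J. R. Statist. Soc. B} 84, 55--82.
\item Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 211--225.
\item Linero, A. R. (2024). Bayesian nonparametric quasi likelihood. arXiv:2405.20601.
\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
\item Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{J. Mach. Learn. Res.} 22(168), 1--53.
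\item Monahan, J. F. and Boos, D. D. (1992). Proper likelihoods for Bayesian analysis. \emph{Biometrika} 79, 271--278.
\item Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method. \emph{Biometrika} 61, 439--447.
\end{list}

\end{document}
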